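\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\law}{\stackrel{\mathscr D}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title{\textbf{A short proof of asymptotic normality for recursive kernel sliced average variance estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nkou (2024) estimated the matrix of Sliced Average Variance Estimation (SAVE) by stochastic approximation and stated a central limit theorem for the estimator. We give a short proof based on one second-moment bound and one application of the Efron--Stein inequality. It needs no uniform convergence rate, no $U$-statistic projection, and only four moments of the predictor. The original statement requires corrections to its kernel condition, its centring, its variance and its range of stepsizes. We prove the corrected theorem and show that each correction is needed.
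\end{abstract}

\section{Introduction}\label{s1}

Let $Y$ be a real response and $X$ a standardized predictor in $\R^d$. Sufficient dimension reduction looks for a $d\times N$ matrix $B$, with $N<d$, such that
\begin{equation}\label{model}
Y\indep X\mid B^TX .
\end{equation}
Two classical methods are Sliced Inverse Regression (SIR) \cite{li} and SAVE \cite{cw}. The second uses the leading eigenvectors of $\Lambda=\E\big[(I_d-\cov(X|Y))^2\big]$. Kernel versions with a trimmed denominator were studied by Zhu and Fang \cite{zf} for SIR and by Zhu and Zhu \cite{zz} for SAVE.

Nkou \cite{nkou} replaced the kernel estimators of \cite{zz} by recursive ones, built with the stochastic approximation scheme of \cite{mps}. His Theorem~1 asserts that the resulting estimator $\widehat\Lambda_n$ is asymptotically normal at rate $\sqrt n$. Its proof is the only one we know for this estimator. It uses three almost sure uniform convergence rates, expands the monomials of $\widehat\Lambda_n$ separately, and treats the linear terms with three projection lemmas for weighted analogues of $U$-statistics.

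We replace this machinery by two observations. First, $\widehat\Lambda_n$ is an average of values of a quartic polynomial. If $t_i$ is the rescaled error of the kernel estimators at $Y_i$, the linearization error is therefore at most a constant times
\[
\frac1n\sum_i(t_i^2+t_i^4)\le\frac{S+S^2}{n},\qquad S=\sum_it_i^2 .
\]
The bandwidth condition of \cite{nkou} gives $\E S=o(n^{1/4})$, which is exactly what is needed. Uniform rates thus play no role. Second, deleting one observation from the linearized statistic produces a local average, whose limit is the influence of that observation. The Efron--Stein inequality turns this into asymptotic linearity, and handles the corner of the trimming function at the same time.

Linearizing a functional of kernel estimators is standard; see \cite{newey}. The closest use of the Efron--Stein inequality that we know is by Moon, Sricharan, Greenewald and Hero \cite{moon}. They obtain from it a central limit theorem for Lipschitz functionals of nonrecursive kernel density estimators. Chen, Syrgkanis and Austern \cite{csa} also replace uniform arguments by mean square bounds and leave-one-out stability, for orthogonal moment equations. We use none of their theorems. Our only external tools are the Efron--Stein inequality and Lindeberg's theorem.

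Theorem~1 of \cite{nkou} cannot be kept word for word. Its kernel is required to be positive and to have zero second moment, so the printed statement is vacuous. Its proof uses a bias of order $h^4$, so we drop positivity. The statement then becomes false: trimming can cause a bias larger than $n^{-1/2}$, one term of the limit is counted twice, and the effect of the stepsize is missing. We prove the limit theorem with the correct variance and an explicit deterministic centring, and then give conditions under which the centring can be taken to be $\Lambda$.

Section \ref{s2} recalls the estimator and Section \ref{s3} states the theorem. Section \ref{s4} gives the examples that force the corrections. The theorem is proved in Section \ref{s5}, and the examples are verified in Section \ref{s6}.

\section{The recursive kernel estimator of the SAVE matrix}\label{s2}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tuples of these, and $s\vee t=\max(s,t)$. Let $f$ be the density of $Y$. We treat the two conditional moments together by putting
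\[
Z=(X,XX^T),\qquad m(y)=\E(Z|Y=y)=\big(r(y),R(y)\big),\qquad g=fm .
\]
Then
\[
\Lambda=\E\,\varphi(m(Y)),\qquad\text{where}\quad\varphi(x,W)=(I_d-W+xx^T)^2 .
\]
The map $\varphi$ is a polynomial of degree four. Its differential is denoted by $\varphi'$.

Let $(X_j,Y_j)_{j\ge1}$ be independent copies of $(X,Y)$. Given a kernel $K$, bandwidths $h_j>0$ and stepsizes $\gamma_j>0$, set $K_j(u)=h_j^{-1}K(u/h_j)$ and $V_j=(1,Z_j)$. The pair $\theta=(f,g)$ is estimated by $\widehat\theta_n=(\widehat f_n,\widehat g_n)$, where $\widehat\theta_0=0$ and
\[
\widehat\theta_n(y)=(1-\gamma_n)\widehat\theta_{n-1}(y)+\gamma_nV_nK_n(y-Y_n).
\]
Solving the recursion gives
\begin{equation}\label{est}
\widehat\theta_n(y)=\sum_{j=1}^nw_jV_jK_j(y-Y_j),\qquad w_j=w_{n,j}=\gamma_j\prod_{k=j+1}^n(1-\gamma_k).
\end{equation}
The weights telescope: $\sum_jw_j=1-\pi_n$, where $\pi_n=\prod_{k\le n}(1-\gamma_k)$.

For a trimming level $b=b_n>0$, put $f_b=f\vee b$, $\widehat f_b=\widehat f_n\vee b$ and $m_b=g/f_b$. The estimator and the trimmed SAVE matrix are
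\[
\widehat\Lambda_n=\frac1n\sum_{i=1}^n\varphi\bigg(\frac{\widehat g_n(Y_i)}{\widehat f_b(Y_i)}\bigg),\qquad\Lambda_{b_n}=\E\,\varphi(m_b(Y)).
\]
These are the matrix forms of (2.9) and (2.8) in \cite{nkou}.

\section{Assumptions and main result}\label{s3}

A positive sequence $(v_n)$ belongs to $\mathcal{GS}(-c)$ if $n(1-v_{n-1}/v_n)\to-c$. Summing logarithms then gives
\begin{equation}\label{gs}
v_n=n^{-c+o(1)},\qquad v_{\lfloor\delta n\rfloor}/v_n\to\delta^{-c}\quad(0<\delta<1).
\end{equation}
We make the following assumptions. The labels A1--A6 will refer to those of \cite{nkou}.
\begin{description}
\item[H1.] $\E|X|^4<\infty$.
\item[H2.] $f>0$ on $\R$, and $\theta=(f,g)$ has a Lipschitz third derivative.
\item[H3.] $R$ is bounded.
\item[H4.] $K$ is bounded, $\int u^4|K(u)|\,du<\infty$, $\int K=1$, and $\int u^sK(u)\,du=0$ for $s=1,2,3$.
\item[H5.] $(h_n)\in\mathcal{GS}(-c_1)$ and $(b_n)\in\mathcal{GS}(-c_2)$, with $c_2>0$ and $1/5<c_1<1/4-2c_2$. Moreover $n\gamma_n\to a\in(1/2,\infty)$.
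\end{description}

\begin{Remark}
H1--H4 follow from A1--A4 without the positivity of $K$. Indeed, A1 bounds $\max_{i\le n}|X_i|$ by $M_n\sim\sqrt{\log n}$. Even if this holds only with probability tending to one, it gives $n\PP(|X|>M_n)\to0$, so $X$ has moments of all orders. A3 makes $R$ Lipschitz and integrable, hence bounded.

H5 allows all the bandwidths and trimming levels of A5, and it forces $c_2<1/40$. The limit $1/a$ is called $\varepsilon_0$ in \cite{nkou}, where it is only said to be finite. However, Section~6 of that paper treats $\pi_n$ and $\sum_jw_jh_j^4$ as $O(h_n^4)$, which requires $a\ge4c_1>4/5$. Every part of our theorem covers these finite values of $a$.
\end{Remark}

Let $M=I_d-\cov(X|Y)$ and $H=\cov(X|Y)-(X-r(Y))(X-r(Y))^T$. The limit law is described by the random matrices
\begin{equation}\label{TG}
T=\varphi(m(Y))=M^2,\qquad\Gamma=\varphi'(m(Y))\big(Z-m(Y)\big)=MH+HM .
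\end{equation}
They are uncorrelated, since $\E(\Gamma|Y)=0$. We write $T_j,\Gamma_j$ for their values at $(X_j,Y_j)$. To describe the centring, put
\begin{equation}\label{L}
e_i=\widehat g_n(Y_i)-\widehat f_b(Y_i)\,m_b(Y_i),\qquad
L_i=\frac{\varphi'(m_b(Y_i))\,e_i}{f_b(Y_i)},\qquad
\mathcal B_n=\Lambda_{b_n}-\Lambda+\frac1n\sum_{i=1}^n\E L_i ,
\end{equation}
and
\[
\tau_{n,k}=\sqrt n\;\E\big[|R(Y)|^k\,\one_{\{f(Y)<b_n\}}\big],\qquad k=1,2 .
\]

\begin{Theorem}\label{main}
Assume \textup{H1--H5}.
\begin{enumerate}
\item[\textup{(a)}] We have $\sqrt n\,(\widehat\Lambda_n-\Lambda-\mathcal B_n)\law\Phi$, where $\Phi$ is a centred Gaussian matrix. For every $d\times d$ matrix $A$, the variance of $\tr(A^T\Phi)$ is
\begin{equation}\label{var}
\sigma_A^2=\Var\big(\tr(A^TT)\big)+\frac{a^2}{2a-1}\,\Var\big(\tr(A^T\Gamma)\big).
\end{equation}
For $\gamma_n=1/n$ this is $\Var\big(\tr(A^T(\Gamma+T))\big)$.
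\item[\textup{(b)}] If $a>1/2+c_2$ and $\tau_{n,2}\to0$, then $\sqrt n\,(\widehat\Lambda_n-\Lambda_{b_n})\law\Phi$.
\item[\textup{(c)}] If $a>1/2+c_2$ and $\tau_{n,1}\to0$, then $\sqrt n\,(\widehat\Lambda_n-\Lambda)\law\Phi$.
\end{enumerate}
\end{Theorem}

Part (a) has no tail condition. It shows that $\sqrt n(\widehat\Lambda_n-\Lambda)$ has a centred Gaussian limit \emph{if and only if} $\sqrt n\,\mathcal B_n\to0$. It thus covers every case within H1--H5 in which the convergence asserted in \cite{nkou} takes place.

The condition $\tau_{n,2}\to0$ is the first half of A6, which is used in the proof of \cite[Theorem 1]{nkou} although it is absent from the statement. In the setting of (b), the criterion becomes $\sqrt n(\Lambda_{b_n}-\Lambda)\to0$. This relation is asserted in \cite{nkou}, but we shall see that it does not follow from A6. By (c), it is enough to replace the square of $R$ in A6 by its first power.

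\section{Examples and limitations}\label{s4}

Let $Y$ be standard normal and let $\zeta,\zeta'$ be uniform on $[-\sqrt3,\sqrt3]$, all three independent. For $p>0$, put
\begin{equation}\label{ex}
X=s(Y)\,\zeta\,(1,\zeta')^T,\qquad s(y)^2=\frac{f(y)^p}{\E[f(Y)^p]} .
\end{equation}
Then $X$ is bounded and standardized, and \eqref{model} holds with $B=(1,0)^T$. We have $r=0$ and $R=s^2I_2$. Each function listed in A2 and A3 is a multiple of a positive power of $f$, so A1--A3 hold. Take any kernel satisfying A4 without positivity, and any $(h_n)$, $(b_n)$ satisfying A5. In particular, $1/50<c_2<1/40$.

\begin{Proposition}\label{counter}
The following hold in model \eqref{ex}.
\begin{enumerate}
\item[\textup{(i)}] If $p=15$ and $\gamma_n=1/n$, then \textup{A6} holds, but $\sqrt n\,(\widehat\Lambda_n-\Lambda)_{11}\to+\infty$ in probability.
\item[\textup{(ii)}] If $p=25$ and $\gamma_n=1/n$, then $\sqrt n\,(\widehat\Lambda_n-\Lambda)\law\Phi$, but the variance of $\Phi_{11}$ is not the one given by \cite[(3.2)]{nkou}.
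\item[\textup{(iii)}] If $p=25$ and $a^*\in\{1/2,\infty\}$, there is $(\gamma_n)\in\mathcal{GS}(-1)$ with $n\gamma_n\to a^*$ for which $\sqrt n\,(\widehat\Lambda_n-\Lambda)$ is not tight.
\end{enumerate}
\end{Proposition}

By (iii), neither endpoint can be added to the range of $a$ in H5. We make no claim for $a<1/2$.

\begin{Remark}
The tail conditions are restrictive. Under the linearity and constant covariance conditions \cite[(2.2)]{nkou}, any unit vector $v$ orthogonal to the central subspace satisfies $v^TR(y)v=1$. The integrability of $R$ required by A3 then fails. So do A6 and the tail conditions of (b) and (c), by \eqref{level} below. Assumption H3 is compatible with these models, so part (a) remains available.
\end{Remark}

\section{Proofs}\label{s5}

Throughout, H1--H5 hold, $n$ is large, and $C$ denotes constants that do not depend on $n,i,j$. Fix $\alpha$ with $1/2<\alpha<\min(a,4/5)$. By \eqref{gs} and $c_1+2c_2<1/4$,
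\begin{equation}\label{rho}
\eta:=\min_{j\le n}h_j=n^{-c_1+o(1)},\qquad\rho_n:=\frac1{\eta\,b^2}=o(n^{1/4}).
\end{equation}

\subsection{Preliminary results}

Since $|r|^2\le\tr R$, the continuous function $m$ is bounded. Hence $m_b=(f/f_b)m$ and $\varphi'(m_b)$ are bounded uniformly in $n$. The functions $\theta,\theta',\theta''$ are also bounded. Indeed, $\theta$ is integrable, and on $[y,y+1]$ it is within $C$ of its cubic Taylor polynomial at $y$. That polynomial is therefore bounded in $L^1[y,y+1]$ uniformly in $y$, and so are its coefficients.

We use the Efron--Stein inequality \cite{es} in the following form \cite[Theorem 3.1]{blm}, applied entry by entry. If $F$ and $F^{(1)},\dots,F^{(n)}$ are square integrable functions of $n$ independent variables, and $F^{(j)}$ does not depend on the $j$th variable, then
\begin{equation}\label{ES}
\E|F-\E F|^2\le\sum_{j=1}^n\E|F-F^{(j)}|^2 .
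\end{equation}

Estimates like those of the first lemma are standard in stochastic approximation \cite{mps}.

\begin{Lemma}\label{weights}
We have $|\pi_n|+\max_j|w_j|+\sum_j|w_j|h_j^4\le Cn^{-\alpha}$ and $n\sum_jw_j^2\to a^2/(2a-1)$. In particular, $\sum_j|w_j|\le C$.
\end{Lemma}

\begin{proof}
For large $k$ we have $0\le1-\gamma_k\le e^{-\alpha/k}\le(k/(k+1))^\alpha$. Hence $|\pi_n|\le Cn^{-\alpha}$ and $|w_j|\le Cj^{\alpha-1}n^{-\alpha}$. The first claim follows because $h_j^4\le Cj^{-4/5}$.

For $0<x\le1$, the relation $k\gamma_k\to a$ gives $nw_{\lceil nx\rceil}\to ax^{a-1}$. Also $|nw_{\lceil nx\rceil}|\le Cx^{\alpha-1}$. By dominated convergence,
\[
n\sum_jw_j^2=\int_0^1(nw_{\lceil nx\rceil})^2\,dx\longrightarrow\frac{a^2}{2a-1}.\qedhere
\]
\end{proof}

The next lemma is the only error bound we need for the kernel estimators. Put
\[
\Delta_i=\widehat\theta_n(Y_i)-\theta(Y_i),\qquad t_i=|\Delta_i|/b,\qquad S=\sum_{i=1}^nt_i^2 .
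\]

\begin{Lemma}\label{mse}
We have $|\E(\Delta_i|Y_i)|\le C(n^{-\alpha}+|w_i|/\eta)$ and $\E S\le C\rho_n$.
\end{Lemma}

\begin{proof}
Write $\Delta_i=\sum_jw_j\xi_{ij}-\pi_n\theta(Y_i)$, where $\xi_{ij}=V_jK_j(Y_i-Y_j)-\theta(Y_i)$. Given $Y_i$, the variables $\xi_{i1},\dots,\xi_{in}$ are independent. For $j\ne i$, Taylor's formula and H4 give
\[
|\E(\xi_{ij}|Y_i)|=\Big|\int K(u)\big(\theta(Y_i-h_ju)-\theta(Y_i)\big)du\Big|\le Ch_j^4 .
\]
Integrating first over $Y_i$, whose density is bounded, and using H1, we get $\E|\xi_{ij}|^2\le C/\eta$. For $j=i$ we have $|\E(\xi_{ii}|Y_i)|\le C/\eta$ and $\E|\xi_{ii}|^2\le C/\eta^2$. Lemma \ref{weights} now gives the first claim. Adding the conditional variances gives
\[
\E|\Delta_i|^2\le C\Big(n^{-2\alpha}+\frac{w_i^2}{\eta^2}+\frac1{n\eta}\Big).
\]
The sum over $i$ is at most $C/\eta$.
\end{proof}

The last lemma is a law of large numbers for local averages.

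\begin{Lemma}\label{local}
Let $J$ be bounded and integrable, and put $J_j(u)=h_j^{-1}J(u/h_j)$. Let $q_n$ be measurable functions with $|q_n(y,z)|\le C(1+|z|)$, such that $q_n(y',z)\to q(y,z)$ as $n\to\infty$ and $y'\to y$. Then
\[
\E\,\bigg|\frac1n\sum_{i\ne j}\frac{J_j(Y_i-Y_j)}{f_b(Y_i)}\,q_n(Y_i,Z_j)-q(Y_j,Z_j)\int J\,\bigg|^2
\]
is bounded, and it tends to $0$ as $j\to\infty$, uniformly in $n\ge j$.
\end{Lemma}

\begin{proof}
Given $(X_j,Y_j)$, the summands are independent and bounded by $C\rho_n(1+|Z_j|)$. The expected conditional variance of the average is thus at most $C\rho_n^2/n\to0$. Its conditional mean is
\[
\frac{n-1}n\int J(u)\,q_n(Y_j+h_ju,Z_j)\,\frac f{f_b}(Y_j+h_ju)\,du .
\]
We have $f/f_b\le1$, with equality near any given point for large $n$, because $f$ is positive and continuous. Now apply dominated convergence along any sequence with $n\ge j\to\infty$, first in $u$ and then with respect to the law of $(X,Y)$.
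\end{proof}

\subsection{Proof of Theorem \ref{main}}

We shall twice use the following fact about real numbers $x,x'$:
\begin{equation}\label{chi}
x\vee b-x'\vee b=(1-\chi)(x-x'),\quad\text{where $0\le\chi\le1$, and $\chi=0$ if $x,x'\ge b$.}
\end{equation}

\noindent\textbf{Step 1.} \emph{Linearization.}
Since $g=f_bm_b$, we have
\begin{equation}\label{e}
e_i=(\widehat g_n-g)(Y_i)-(\widehat f_b-f_b)(Y_i)\,m_b(Y_i).
\end{equation}
As $|\widehat f_b-f_b|\le|\widehat f_n-f|$, this gives $|e_i|\le Cb\,t_i$ and $|L_i|\le Ct_i$. The $i$th argument of $\varphi$ in $\widehat\Lambda_n$ equals $m_b(Y_i)+u_i$, where $u_i=e_i/\widehat f_b(Y_i)$ satisfies
\[
|u_i|\le Ct_i,\qquad|u_i-e_i/f_b(Y_i)|\le Ct_i^2 .
\]
Since $\varphi$ is quartic and $m_b$ is bounded, it follows that
\[
\big|\varphi(m_b(Y_i)+u_i)-\varphi(m_b(Y_i))-L_i\big|\le C(t_i^2+t_i^4).
\]
Put $Q_n=n^{-1}\sum_i\big(\varphi(m_b(Y_i))+L_i\big)$, so that $\E Q_n=\Lambda+\mathcal B_n$. By Lemma \ref{mse} and \eqref{rho}, $S=o_p(n^{1/4})$. Therefore
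\begin{equation}\label{step1}
|\widehat\Lambda_n-Q_n|\le C\,\frac{S+S^2}n=o_p(n^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{Step 2.} \emph{Deleting one observation.}
We show that
\[
F=Q_n-\sum_{i=1}^n\Big(\frac{T_i}n+w_i\Gamma_i\Big)
\]
has variance $o(1/n)$. For $i\neq j$, define $L_i^{(j)}$ as $L_i$, but with the $j$th term of \eqref{est} deleted and the other weights unchanged. By \eqref{chi},
\[
\frac1n\sum_{i\ne j}\big(L_i-L_i^{(j)}\big)=w_jU_j,\qquad
U_j=\frac1n\sum_{i\ne j}\frac{K_j(Y_i-Y_j)}{f_b(Y_i)}\,\varphi'(m_b(Y_i))\big(Z_j-m_b(Y_i)+\chi_{ij}m_b(Y_i)\big),
\]
with $0\le\chi_{ij}\le1$. The deletion changes $\widehat f_n$ by at most $Cn^{-\alpha}/\eta\le b$. So $\chi_{ij}=0$ whenever $f(Y_i)\ge3b$ and $t_i\le1$. In all cases, then,
\[
\chi_{ij}\le\one_{\{f(Y_i)<3b\}}+t_i .
\]
Let $U_j^0$ be $U_j$ without the terms in $\chi_{ij}$. We obtain
\[
|U_j-\Gamma_j|\le|U_j^0-\Gamma_j|+\frac Cn\sum_{i\ne j}\frac{|K_j(Y_i-Y_j)|}{f_b(Y_i)}\one_{\{f(Y_i)<3b\}}+\frac{C\rho_n}n\sum_{i}t_i .
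\]
Lemma \ref{local} applies to the first term, with $J=K$ and $q_n(y,z)=\varphi'(m_b(y))(z-m_b(y))$, for which $q(Y_j,Z_j)=\Gamma_j$. It applies to the second with $J=|K|$, $q_n(y,z)=\one_{\{f(y)<3b\}}$ and $q=0$. The third term has second moment at most $C\rho_n^2\,\E S/n\le C\rho_n^3/n\to0$.

Thus $\E|U_j-\Gamma_j|^2$ is bounded and tends to $0$ as $j\to\infty$, uniformly in $n\ge j$. Since $n\sum_jw_j^2\le C$ and $n\max_jw_j^2\to0$, we conclude that
\begin{equation}\label{U}
n\sum_{j=1}^nw_j^2\,\E|U_j-\Gamma_j|^2\to0 .
\end{equation}
The variable
\[
F^{(j)}=\sum_{i\ne j}\Big(\frac{\varphi(m_b(Y_i))+L_i^{(j)}-T_i}n-w_i\Gamma_i\Big)
\]
does not depend on $(X_j,Y_j)$, and
\[
F-F^{(j)}=\frac{\varphi(m_b(Y_j))-T_j+L_j}n+w_j(U_j-\Gamma_j).
\]
The last numerator has norm at most $C(\one_{\{f(Y_j)<b\}}+t_j)$. By \eqref{ES} and \eqref{U},
\begin{equation}\label{step2}
n\,\E|F-\E F|^2\le C\,\PP(f(Y)<b)+C\,\frac{\E S}n+2n\sum_{j}w_j^2\,\E|U_j-\Gamma_j|^2\longrightarrow0 .
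\end{equation}

\medskip
\noindent\textbf{Step 3.} \emph{The limit law.}
Since $\E T=\Lambda$ and $\E\Gamma=0$, we have $\E F=\mathcal B_n$. So \eqref{step1} and \eqref{step2} give
\[
\sqrt n\,(\widehat\Lambda_n-\Lambda-\mathcal B_n)=\sum_{j=1}^n\Big(\frac{T_j-\Lambda}{\sqrt n}+\sqrt n\,w_j\Gamma_j\Big)+o_p(1).
\]
The summands are independent and centred. The $j$th has norm at most $\epsilon_{nj}(1+|Z_j|)$, where $\epsilon_{nj}=C(n^{-1/2}+\sqrt n|w_j|)$. By Lemma \ref{weights}, $\max_j\epsilon_{nj}\to0$ and $\sum_j\epsilon_{nj}^2\le C$. Together with $\E|Z|^2<\infty$, this gives Lindeberg's condition. As $T$ and $\Gamma$ are uncorrelated, the same lemma shows that the variance in the direction $A$ tends to \eqref{var}. Lindeberg's theorem and the Cram\'er--Wold device prove (a).

\medskip
\noindent\textbf{Step 4.} \emph{The centring.}
Suppose that $a>1/2+c_2$, and choose $\alpha>1/2+c_2$. From the form of $\varphi$ and $|r|^2\le\tr R$,
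\begin{equation}\label{small}
|\varphi(\nu m)-I_d|+|\varphi'(\nu m)(\nu m)|\le C|R|\qquad(0\le\nu\le1).
\end{equation}
Applying \eqref{chi} in \eqref{e} gives
\[
e_i=\big[(\widehat g_n-g)-(\widehat f_n-f)m_b\big](Y_i)+\chi_i\,(\widehat f_n-f)(Y_i)\,m_b(Y_i),
\qquad0\le\chi_i\le\one_{\{f(Y_i)<2b\}}+t_i .
\]
The bracket is linear in $\Delta_i$, with bounded coefficients that depend only on $Y_i$. By Lemma \ref{mse}, it contributes at most $Cb^{-1}(n^{-\alpha}+|w_i|/\eta)$ to $|\E L_i|$. By \eqref{small}, the other term contributes to $|L_i|$ at most
\[
C|R(Y_i)|\,\chi_it_i\le C\big(|R(Y_i)|^2\one_{\{f(Y_i)<2b\}}+t_i^2\big).
\]
Summing over $i$, we obtain
\[
\frac1{\sqrt n}\sum_{i=1}^n|\E L_i|\le C\Big(\frac{n^{1/2-\alpha}}{b_n}+\frac{\rho_n}{\sqrt n}+\sqrt n\,\E\big[|R(Y)|^2\one_{\{f(Y)<2b_n\}}\big]\Big).
\]
The first two terms tend to $0$. By \eqref{gs}, there is $\delta>0$ with $b_{\lfloor\delta n\rfloor}\ge2b_n$ for large $n$, so the third term is at most $C\tau_{\lfloor\delta n\rfloor,2}$. If $\tau_{n,2}\to0$, then $\mathcal B_n=\Lambda_{b_n}-\Lambda+o(n^{-1/2})$, which proves (b).

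Finally, $\tau_{n,2}\le C\tau_{n,1}$ by H3. Since $m_b=m$ on $\{f\ge b\}$, \eqref{small} gives $\sqrt n\,|\Lambda_{b_n}-\Lambda|\le C\tau_{n,1}$. Hence (c) follows from (b). \hfill$\square$

\begin{Remark}
One could instead repair A4 by keeping $K\ge0$ and dropping $\int u^2K(u)\,du=0$. This allows the Epanechnikov kernel used in the simulations of \cite{nkou}. Part (a) remains true in that case. In the proof of Lemma \ref{mse}, $h_j^4$ becomes $h_j^2$, and $\sum_j|w_j|h_j^2\le Cn^{-2/5}$. Since $n\cdot n^{-4/5}\le C/\eta$, we still have $\E S\le C\rho_n$, and Steps 1--3 use nothing else from that lemma.
\end{Remark}

\section{Proof of Proposition \ref{counter}}\label{s6}

A Lipschitz density tends to $0$ at infinity, and it needs an interval of length at least a constant times $b$ to fall from $b/2$ to $b/4$. Hence, for some $c>0$ and all small $b$,
\begin{equation}\label{level}
\PP\big(b/4\le f(Y)\le b/2\big)\ge cb^2 .
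\end{equation}

(i) We have $\tau_{n,2}\le C\sqrt n\,b_n^{30}\to0$, since $c_2>1/50$. As $r=0$, this gives all of A6. With $\nu=f(Y)/f_b(Y)$ and $s=s(Y)$,
\[
(\Lambda_{b_n}-\Lambda)_{11}=\E\big[(1-\nu s^2)^2-(1-s^2)^2\big]=\E\big[(1-\nu)s^2\big(2-(1+\nu)s^2\big)\big].
\]
For large $n$ we have $s^2\le1/2$ wherever $\nu<1$. The integrand is then nonnegative, and it is at least a positive constant times $b_n^{15}$ on the event in \eqref{level}. So $(\Lambda_{b_n}-\Lambda)_{11}\ge c'b_n^{17}$ with $c'>0$. Since $c_2<1/40$, we have $\sqrt n\,b_n^{17}\to\infty$, and Theorem \ref{main}(b) gives the claim.

(ii) Here $\tau_{n,1}\le C\sqrt n\,b_n^{25}\to0$, so Theorem \ref{main}(c) applies, with $\Var\Phi_{11}=\Var T_{11}+\Var\Gamma_{11}$. When $r=0$, the matrices called $\Gamma$ and $T$ in \cite{nkou} reduce, in our notation \eqref{TG}, to
\begin{align*}
I_d-2(XX^T-R)+RXX^T+XX^TR-2R^2&=I_d+\Gamma,\\
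I_d-2XX^T+RXX^T+XX^TR-R^2&=T+\Gamma,
\end{align*}
where $R=R(Y)$. Formula (3.2) of \cite{nkou} therefore gives $\Var T_{11}+4\Var\Gamma_{11}$. The two values differ, because $\Gamma_{11}=2s^2(1-s^2)(1-\zeta^2)$ has positive variance.

(iii) By \eqref{var}, $\Var\Phi_{11}\to\infty$ as $a\to a^*$. Choose $a_k\in(1/2,\infty)$ tending to $a^*$ such that $\sup_x\PP(|\Phi_{11}-x|\le k)<1/2$ when $a=a_k$. We define the stepsizes by induction on $k$. Hold $n\gamma_n$ equal to $a_k$ until a time $n=n_k$ at which
\[
\PP\big(\sqrt n\,|(\widehat\Lambda_n-\Lambda)_{11}|\le k\big)<1/2 .
\]
Such a time exists, because Theorem \ref{main}(a) holds for any initial stepsizes and convergence to a continuous distribution function is uniform. Then move $n\gamma_n$ monotonically to $a_{k+1}$, changing its logarithm by at most $1/(kn)$ at step $n$. The resulting sequence lies in $\mathcal{GS}(-1)$ and satisfies $n\gamma_n\to a^*$. Later stepsizes do not affect $\widehat\Lambda_{n_k}$, so tightness fails along $(n_k)$. \hfill$\square$

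\end{document}
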